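# The cost of tree consistency in convergent message passing

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-consistency bound optimization (TCBO) derives convergent message-passing algorithms from one operation: reparameterize a subtree of the region graph so that its beliefs become consistent. Its standard instances update only stars. Meltzer, Globerson and Weiss asked for consistent updates on general trees.

We determine the cost of such updates for pairwise trees with positive edge and non-negative node counting numbers. An algorithm may do anything between messages, but it accesses edge potentials only by computing messages, and its budget may not depend on the number of labels. Let $K$ be the ratio of the size of the potentials to the permitted inconsistency of the log-beliefs. For a fixed tree, the optimal number of max-product messages is $O(1)$, $\Theta(\log K)$, $\Theta(\sqrt K)$ or $\Theta(K)$, according as an explicit spectral radius is zero, below one, equal to one or above one. Only stars are in the first class. The lower bounds extend to sum-product with strong potentials, up to a logarithmic loss in $K$. On chains with unit edge and zero node counting numbers, no max-product algorithm has a better rate per pass than repeated star updates.

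## 1 Introduction

Many message-passing algorithms for approximate inference minimize an upper bound on the MAP value or on a variational approximation of the log-partition function [2, 3, 4, 5]. Meltzer, Globerson and Weiss [1] gave a common explanation of why they work. Each step makes the beliefs on a subtree consistent, and consistency certifies that the bound is minimal on that subtree. The argument applies to both max-product and sum-product.

The subtrees used in [1] are all stars. Its discussion leaves open how to update larger trees consistently. There is reason to expect a cheap solution, since Sontag and Jaakkola [6] minimize the MAP bound on any tree with two passes of messages. Tourani *et al.* [7] analyze and improve such updates, but these updates are not designed to be max-consistent.

Here we show that consistency can cost far more than minimizing the bound. Take three paths of $\ell$ edges joined at one endpoint, with counting number 1 on edges and 0 on nodes. For potentials of size $R$ and arbitrarily many labels, the optimal number of messages for max-consistency within $\varepsilon$ is:

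| $\ell=1$ | $\ell=2,3$ | $\ell=4$ | $\ell\ge5$ |
|---|---|---|---|
| $O(1)$ | $\Theta(\log(R/\varepsilon))$ | $\Theta(\sqrt{R/\varepsilon})$ | $\Theta(R/\varepsilon)$ |

Every pairwise tree falls into one of these four classes. On a chain of $n$ edges with the same counting numbers, we also find the exact optimal rate per pass, which is $1-(\pi^2+o(1))/n^2$.

The closest earlier rate result is due to Voráček and Werner [8]. They show that max-sum diffusion reaches accuracy $\varepsilon$ in $O(1/\varepsilon)$ iterations, with a constant that depends on the instance. Our bounds are uniform in the number of labels, and they are two-sided. Goyal and Grand-Clément [9] proved an analogous obstruction to accelerating value iteration within a class of first-order methods. We place no restriction on how messages are combined.

Several of our tools have precedents. The lower bounds use a resisting oracle [10], a sequence of hidden indices as in pointer chasing [12], and rank-one perturbations orthogonal to past queries (see e.g. [11]). Spectral conditions on directed edges appear in the analysis of belief propagation [13]. One of our algorithms follows the level-by-level idea of max-balancing [14] and max-min fair allocation [15]. Another uses Halpern's anchoring [16] with restarts [17].

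## 2 Tree updates and their cost

Let $T=(V,E)$ be a tree with $n$ edges and counting numbers $c_{ij}>0$, $c_i\ge0$. Each edge gives two *arcs*, $a=ij$ and $\bar a=ji$. Put

$$\kappa_i=c_i+\sum_j c_{ij},\qquad w_{ij}=c_{ij}/\kappa_i,\qquad d_{ij}=1-w_{ij}.$$

An instance consists of finite label sets $X_i$ and potentials $\theta_{ij}=c_{ij}W_{ij}$ and $\theta_i=\kappa_i g_i$. It has *range* $R$ if all entries of $W$ and $g$ lie in $[-R,R]$. Except in Sec. 5, implied constants depend only on $T$ and $c$.

### 2.1 Reparameterization and consistency

An update chooses a function $u_{ij}:X_i\to\mathbb R$ for each arc and sets

$$\tilde W_{ij}=W_{ij}+u_{ij}+u_{ji},\qquad \tilde\theta_{ij}=c_{ij}\tilde W_{ij},\qquad \tilde\theta_i=\theta_i-\sum_j c_{ij}u_{ij}.$$

In the *max form* and the *sum form* respectively, the message with input $f$ on the arc $ij$ is

$$M_{ij}[f](y)=\max_x\,\big(W_{ij}(x,y)+f(x)\big),\qquad M_{ij}[f](y)=\ln\sum_x e^{W_{ij}(x,y)+f(x)}.$$

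Write $m_{ij}=M_{ij}[u_{ij}]$ and define

$$h_i=g_i+\sum_l w_{il}m_{li},\qquad F(u)_{ij}=h_i-m_{ji},\qquad r_{ij}=u_{ij}-F(u)_{ij}.$$

The belief of the edge $ij$ is proportional to $e^{\tilde W_{ij}}$. Its unnormalized log-marginal at $i$ is $u_{ij}+m_{ji}$, and substitution gives

$$u_{ij}+m_{ji}=h_i+r_{ij},\qquad \tilde\theta_i=c_ih_i-\sum_j c_{ij}r_{ij}.\tag{1}$$

Thus the consistency required in [1] says that every residual $r_{ij}$ is constant. When $c_i=0$, the node belief is taken proportional to $e^{h_i}$, as in Heskes' algorithm. The star update at $i$ is $u_{ij}\leftarrow F(u)_{ij}$ for all $j$.

Let $\|f\|=(\max f-\min f)/2$. We call $u$ **$\varepsilon$-consistent** if $\|r_a\|\le\varepsilon$ for all arcs. We call it an **$\varepsilon$-solution** if $|r_a(x)|\le\varepsilon$ for all arcs and labels.

### 2.2 The four classes

An algorithm is given $T$, $c$, $R$, $\varepsilon$, the label sets and the node potentials. A *query* specifies an arc $a$ and any real function $f$, and returns $M_a[f]$ exactly. Queries may be adaptive, and all other computation is free. The *cost* is the least $Q$ such that some deterministic algorithm with at most $Q$ queries outputs an $\varepsilon$-consistent $u$ on every instance of range $R$, for all finite label sets.

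Define non-negative matrices indexed by arcs through

$$N_{ij,li}=w_{il}\quad(l\ne j),\qquad D_{ij,ji}=d_{ij},\qquad A=N+D,$$

with all other entries zero. Then

$$F(u)_{ij}=g_i+\sum_b (N-D)_{ij,b}\,m_b.\tag{2}$$

The matrix $N$ is nilpotent, and the row sums of $A$ are at most 2. Let $\rho$ be the spectral radius of $A$.

A *free leaf* is a leaf with $c_i=0$. It can represent an endpoint whose singleton region takes no part in the update. The other vertices form the *core*, and $\mathcal C$ denotes the set of arcs within the core.

Arcs leaving a free leaf have zero rows in $A$, and arcs entering one have zero columns. If $\mathcal C\ne\emptyset$, the restriction of $A$ to $\mathcal C$ is irreducible and has spectral radius $\rho>0$. Hence $\rho=0$ exactly when the core has at most one vertex. We call such a tree a *star*.

**Theorem 1** *Fix $T$ and $c$, and let $K=R/\varepsilon\to\infty$. In the max form, the cost is*

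$$O(1)\ \text{ if }\rho=0,\qquad \Theta(\log K)\ \text{ if }0<\rho<1,\qquad \Theta(\sqrt K)\ \text{ if }\rho=1,\qquad \Theta(K)\ \text{ if }\rho>1.$$

*These lower bounds also hold for randomized algorithms with success probability $1/2$.*

*In the sum form, the two upper bounds for $\rho<1$ hold as stated. For $\varepsilon\le1$ and $R\to\infty$, all three deterministic lower bounds hold with $K$ replaced by $R/\log R$.*

*In either form, a number of queries depending only on $T$ and $c$ achieves exact consistency if and only if $T$ is a star.*

Sec. 3 proves the lower bounds and Sec. 4 the upper bounds. Both use the following facts.

### 2.3 Properties of approximate solutions

**Lemma 1 The normalization lemma:** *Every $\varepsilon$-consistent $u$ becomes an $\varepsilon$-solution after adding a suitable constant to each $u_a$.*

**Proof:** Adding constants $z_a$ changes $r$ by $(I-N+D)z$, so it suffices to show that this matrix is invertible. If $z$ is in its kernel, then $z_{ij}+z_{ji}=\sum_l w_{il}z_{li}$ for every arc. By connectivity these quantities share one value $H$.

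Weighting the equation at $i$ by $\kappa_i$ and summing gives $H\sum_i\kappa_i=H\sum_{e\in E}c_e$, so $H=0$. Then $c_{ij}z_{ij}$ is an antisymmetric flow with zero inflow at every vertex. Removing leaves one at a time shows that $z=0$. □

A *piece* is a nonempty connected set $U\subseteq V$ with a labelling of $U$ and of its outside neighbors, which form its *boundary*. Its regions are the vertices of $U$ and the edges touching $U$. Let $c(U)$ be the sum of their counting numbers, and put $\Lambda=c(V)/\min_e c_e$. Summing over the regions of a piece, the interior terms cancel:

$$\sum_\alpha\tilde\theta_\alpha(x_\alpha)=\sum_\alpha\theta_\alpha(x_\alpha)+\sum_{li:\ l\notin U,\ i\in U}c_{li}u_{li}(x_l).\tag{3}$$

In the max form, a *maximizer* for $x\in X_i$ in direction $l$ is a label of $X_l$ attaining $m_{li}(x)$. A piece is *grown from $x$* if its labels are obtained by following maximizers away from $x$.

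**Lemma 2 The growth lemma:** *Let $u$ be an $\varepsilon$-solution in the max form.*

*(a) Always $\tilde W_{il}(x,y)\le\min(h_i(x),h_l(y))+\varepsilon$. If $y$ is a maximizer for $x$, then $\tilde W_{il}(x,y)\ge h_i(x)-\varepsilon$ and $h_l(y)\ge h_i(x)-2\varepsilon$.*

*(b) On a piece grown from $x\in X_i$, all values of $h$ and $\tilde W$ are at least $h_i(x)-2n\varepsilon$. The sum in Eq. 3 is at least $c(U)(h_i(x)-4n\varepsilon)$.*

*(c) The total potential of any full labelling is at most $c(V)(\max_i h_i(x_i)+3\varepsilon)$.*

*(d) If $\varepsilon\le R$, then all $|h_i(x)|$ are $O(R)$.*

**Proof:** Part (a) follows from the first identity in Eq. 1. Parts (b) and (c) follow from (a) and the second identity, whose residual terms total at most $2\varepsilon c(U)$.

For (d), let $H$ be the largest value of $h$, and grow a full labelling $x^*$ from a label attaining it. Every total potential lies within $\pm3Rc(V)$, so (b) and (c) give $|H|=O(R)$. By (a), (b) and Eq. 1, all values of $\tilde\theta$ on $x^*$ are $O(R)$. Applying Eq. 3 to one side of an edge gives $|u_{li}(x_l^*)|=O(R)$. Hence every entry of every $m_{li}$, and so of every $h_i$, is at least $-O(R)$. □

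## 3 Lower bounds

We first show that a consistent update must evaluate a circuit encoded in the potentials. We then build a circuit that relays a marked index through many stages. Finally we show that queries uncover the marks only one stage at a time.

### 3.1 Consistency evaluates circuits

In a *circuit instance*, each $X_i$ contains a ground label $0$ of rank $0$ and bias $0$. Its other labels are *gates*. A gate $x\in X_i$ has:

- a rank $\operatorname{rk}(x)\in\{1,\dots,L\}$;
- a bias $\beta(x)\in[-B,B]$;
- for each neighbor $l$, a nonempty set $P_l(x)\subseteq X_l$ of *parents* of smaller rank.

Put $\Gamma=7\Lambda B$ and $\theta_i(x)=-c_i\Gamma\operatorname{rk}(x)+\kappa_i\beta(x)$. Set $W_{il}(0,0)=0$. The entry of $W$ joining a gate $x$ to one of its parents is $-\Gamma\operatorname{rk}(x)$. All other entries are $-\Gamma(L+1)$. The instance has range $\Gamma(L+1)$.

**Lemma 3 The circuit lemma:** *Let $u$ be an $\varepsilon$-solution of a circuit instance in the max form, and suppose $\varepsilon_0:=7n\Lambda\varepsilon\le B$.*

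*(a) $|u_a(0)|\le\varepsilon_0$ for every arc $a$.*

*(b) Let $x\in X_i$ be a gate, and suppose that all values of $u$ on labels of smaller rank lie in $[-B,B]$. Then for every neighbor $j$,*

$$\Big|u_{ij}(x)-\beta(x)-\sum_l(N-D)_{ij,li}\max_{y\in P_l(x)}u_{li}(y)\Big|\le\varepsilon.\tag{4}$$

**Proof:** (a) Let $H=\max_i h_i(0)$. The ground labelling has total potential zero, so $H\ge-3\varepsilon$ by Lemma 2(c). Grow a full labelling from a ground label attaining $H$. Its total potential is at least $-7n\varepsilon c(V)\ge-Bc(V)$.

A labelling containing a gate has total potential at most $-\Gamma\min_e c_e+2Bc(V)=-5Bc(V)$. So the grown labelling is the ground labelling, and Lemma 2(b) gives $H\le4n\varepsilon$. All its values of $h$ and $\tilde W$ therefore lie within $\pm5n\varepsilon$. Eqs. 1 and 3, applied to one side of an edge, give $c_a|u_a(0)|\le7n\varepsilon c(V)$.

(b) Let $\varrho=\operatorname{rk}(x)$. The parents ensure $m_{li}(x)\ge-\Gamma\varrho-B$ for all $l$. Hence $h_i(x)\ge-\Gamma\varrho-2B$.

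We claim that every maximizer $y$ for $x$ is a parent. A non-parent of smaller rank is excluded because $\Gamma>2B$. Suppose that $\operatorname{rk}(y)\ge\varrho$. Grow a piece from $x$ that uses $y$, continuing through labels of rank at least $\varrho$ and stopping at labels of smaller rank.

Every edge of this piece has $W\le-\Gamma\varrho$, and the edge $(x,y)$ has $W\le-\Gamma(\varrho+1)$. In Eq. 3 the biases contribute at most $2Bc(U)$ and the boundary at most $Bc(U)$. Lemma 2(b) yields

$$h_i(x)\le-\Gamma\varrho-\Gamma/\Lambda+3B+4n\varepsilon\le-\Gamma\varrho-3B,$$

a contradiction.

Thus $m_{li}(x)=-\Gamma\varrho+\max_{y\in P_l(x)}u_{li}(y)$. On substituting into Eq. 2, the terms in $\Gamma$ cancel because $c_i/\kappa_i+\sum_l w_{il}=1$. □

### 3.2 Relaying a marked index

Assume that $T$ is not a star, and restrict $N$ and $D$ to $\mathcal C$. By Perron–Frobenius theory, the spectral radius of $N+sD$ increases continuously and strictly from $0$ to $\infty$ with $s$. So there are $\mu>0$ and a vector $0<v\le1$ with

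$$v=Nv+\mu^{-1}Dv,\tag{5}$$

and $\mu-1$ has the sign of $\rho-1$. Put

$$q=(I-N)v,\qquad \lambda=\min(\mu,1),\qquad \bar\mu=\max(\mu,1),\qquad \gamma=\max_a\frac{((I-N)^{-1}\mathbf 1)_a}{v_a}\ge1.$$

Note that $d_av_{\bar a}=\mu q_a$ and $0<q_a\le1$.

The circuit has stages $t=0,\dots,p+1$. Stage $t$ has a *mark* $s_t\in\{1,\dots,\nu\}$, with $s_0=1$, and a set of arcs $\mathcal C_t$. For Theorem 1 we take $\mathcal C_t=\mathcal C$. For chains we also allow $\mathcal C_t$ to be the core arcs of one direction, alternating with $t$.

For each $a=ij\in\mathcal C_t$ and $z\in\{1,\dots,\nu\}$, put a gate $(t,a,z)$ in $X_i$. Its rank is $tn$ plus the number of vertices on $i$'s side of the edge, so we may take $L=(p+2)n$. Its parents and bias are as follows.

- In a direction $l\ne j$, its only parent is $(t,li,z)$ if $li\in\mathcal C$, and the ground label otherwise.
- In direction $j$, its parents are the ground label and, for $t\ge1$, all $(t-1,\bar a,z')$ with $(z,z')\ne(s_t,s_{t-1})$. We call the missing pair the *hole*.
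- Its bias is $\lambda^tq_a$, except that unmarked gates of stage $0$ have bias $(\lambda-\mu)q_a$.

Every unmarked gate thus sees the marked gate of the previous stage, through a negative coefficient, and is suppressed by it. The marked gate escapes because of the hole.

Take $B=6\bar\mu$ and define

$$\eta=\begin{cases}\dfrac{\mu^{p+1}}{3(p+2)}&\mu\le1,\\[2mm] \dfrac{\mu-1}{\mu+1}&\mu>1,\end{cases}\qquad \varepsilon_p=\frac{\eta}{21\gamma n\Lambda},\qquad R_p=42\Lambda\bar\mu n(p+3),\qquad K_p=\frac{R_p}{\varepsilon_p}.\tag{6}$$

The instance has range $R_p$ and at most $k=1+(p+2)n\nu$ labels per vertex.

**Lemma 4 The relay lemma:** *Let $u$ be $\varepsilon_p$-consistent for this instance in the max form, and let $a\in\mathcal C_{p+1}$. Then $s_{p+1}$ is the unique maximizer of $z\mapsto u_a(p+1,a,z)$.*

**Proof:** By Lemma 1 we may assume that $u$ is an $\varepsilon_p$-solution. Write $o(t,a,z)=u_a(t,a,z)/v_a$. We prove by induction on rank that all values of $u$ lie in $[-B,B]$, and that:

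- if $\mu\le1$, then $o(t,a,z)$ is within $(t+1)\eta$ of $\mu^t$ for $z=s_t$, and within $(t+1)\eta$ of $0$ otherwise;
- if $\mu>1$, then $o(t,a,z)$ lies in $[1-\eta,1+\eta]$ for $z=s_t$, and in $[-2\mu,0]$ otherwise.

Ground values are at most $\varepsilon_0=\eta/(3\gamma)\le1$ in absolute value, by Lemma 3(a). At a gate, the induction hypothesis gives Eq. 4 with all inputs in $[-2\bar\mu,2\bar\mu]$. Every value of $u$ at this gate is therefore at most $\bar\mu+4\bar\mu+\varepsilon_p\le B$ in absolute value.

Let $Y(t,a,z)$ be the maximum of $0$ and the values of $o$ at the non-ground parents in direction $j$. Write the bias as $\hat\beta q_a$, where $\hat\beta$ depends only on $t$ and $z$. Replacing ground values by zero in Eq. 4 gives

$$u_a(t,a,z)=\sum_bN_{ab}u_b(t,b,z)+q_a\big(\hat\beta-\mu Y(t,a,z)\big)$$

up to an error of at most $3\varepsilon_0$. Unwind this recursion, using $(I-N)^{-1}\ge0$ and $(I-N)^{-1}q=v$. If $Y(t,\cdot,z)$ takes values in $[\alpha,\alpha']$, we obtain

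$$\hat\beta-\mu\alpha'-\eta\ \le\ o(t,a,z)\ \le\ \hat\beta-\mu\alpha+\eta.\tag{7}$$

At stage $0$ we have $Y=0$. At a later stage, the induction hypothesis gives these ranges for $Y$:

| | $z=s_t$ | $z\ne s_t$ |
|---|---|---|
| $\mu\le1$ | $[0,t\eta]$ | $[\mu^{t-1}-t\eta,\ \mu^{t-1}+t\eta]$ |
| $\mu>1$ | $\{0\}$ | $[1-\eta,\ 1+\eta]$ |

In every case Eq. 7 proves the claim. The last case uses $(\mu+1)\eta=\mu-1$. At stage $p+1$, the interval for the marked gate lies strictly above the interval for the others. □

### 3.3 Hiding the marks

On a chain, a *pass* is any adaptive sequence of queries whose arcs all point the same way. Passes alternate in direction, starting rightward, and may be empty.

**Lemma 5 The hiding lemma:** *Consider a deterministic algorithm with at most $Q$ queries. Let $p=Q$ or, on a chain, let $p$ bound its number of passes. Put $\nu=5Q+2$. The algorithm fails to be $\varepsilon$-consistent on some instance of range $R$ with at most $k$ labels per vertex, provided that*

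$$\frac R\varepsilon\ge K_p\ \text{ in the max form},\qquad \frac{R-1}{\varepsilon+2\ln(2k)}\ge K_p\ \text{ in the sum form}.$$

*With $\nu=3((p+1)Q+1)$, the max-form statement also holds for randomized algorithms, with failure probability at least $2/3$.*

**Proof:** The marks $s_1,\dots,s_{p+1}$ affect only the holes. Each hole lies in an otherwise constant *block* of $W$, with rows $(t,a,\cdot)$ and columns $(t-1,\bar a,\cdot)$. For a query $f$ on $a\in\mathcal C_t$, let $f^t(z)=f(t,a,z)$. A block of stage $t$ acts on $f^t$ in queries along $a\in\mathcal C_t$, and on $f^{t-1}$ in queries along $\bar a\in\mathcal C_{t-1}$.

We fix the marks during the run. When counting queries, fix $s_t$ after query $t$ is posed and before it is answered. When counting passes, fix $s_t$ at the start of pass $t$, and let $\mathcal C_t$ point in the direction of pass $t+1$. All remaining marks, including $s_{p+1}$, are fixed in order after the algorithm halts. Both rules have the following property:

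> (∗) A query on $\mathcal C_{t-1}$ that is answered before $s_t$ is fixed was posed before $s_{t-1}$ was fixed.

Until $s_t$ is fixed, we answer as though the blocks of stage $t$ had no holes.

*Max form.* Multiply all potentials by $R/R_p$, which multiplies the tolerance in Lemma 4 by the same factor. When fixing $s_t$, avoid one maximizer of $f^t$ for each query posed so far on $\mathcal C_t$. This excludes at most $Q$ indices.

By this choice and (∗), inserting the holes of stage $t$ changes no earlier answer. At the end, at least two values of $s_{p+1}$ are admissible. They give two instances with identical transcripts, and by Lemma 4 no output is $\varepsilon$-consistent for both.

*Randomized algorithms.* Choose the marks independently and uniformly. Some mark is excluded with probability at most $(p+1)Q/\nu$, and otherwise the simulated run is the true run. The simulated output is independent of $s_{p+1}$, so it identifies $s_{p+1}$ with probability at most $1/\nu$. The average success probability is at most $1/3$.

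*Sum form.* Multiply all potentials by $(R-1)/R_p$. When fixing $s_t$, let $\Pi$ be the orthogonal projection onto the span of the vectors $e^{f^t}$ posed so far. Its trace is at most $Q$, so at least two indices $s$ have $\Pi_{ss}\le1/5$. Choose one as $s_t$, and put

$$\chi_t=\frac{(I-\Pi)\mathbf e_s}{1-\Pi_{ss}},\qquad \chi_0=\mathbf e_{s_0},$$

where $\mathbf e_s$ is a coordinate vector. Then $\chi_t(s_t)=1$. Every other entry has absolute value at most $\sqrt{\Pi_{ss}/(1-\Pi_{ss})}\le1/2$.

Instead of inserting a hole, multiply the exponentiated constant block entrywise by

$$1-(1-\xi)\chi_t(z)\chi_{t-1}(z').$$

Here $\xi\in(0,1)$ is chosen to give the hole its intended value. By orthogonality and (∗), no earlier answer changes. The other entries are multiplied by factors in $[1/2,3/2]$, so the instance has range $R$.

The sum-messages of this instance differ from the max-messages of the scaled circuit instance by at most $\ln(2k)$. By Eq. 2, an $\varepsilon$-consistent output is therefore $(\varepsilon+2\ln(2k))$-consistent for that circuit instance. Lemma 4 again rules out success for two different values of $s_{p+1}$. □

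By Eq. 6, $K_p$ is $O(p^2\mu^{-p})$ when $\rho<1$, $O(p^2)$ when $\rho=1$, and $O(p)$ when $\rho>1$. This proves the max-form lower bounds of Theorem 1. In the sum form we may assume $Q\le R$. Then $\ln k=O(\log R)$, and the remaining lower bounds follow.

## 4 Matching algorithms

### 4.1 Iterating star updates

In both forms, $M_a$ is non-expansive in $\|\cdot\|$ and in the sup norm, and $\|M_a[f]\|\le R$. Hence $\|F(u)_a\|\le3R$.

Iterate $u\leftarrow F(u)$ from $u=0$, at a cost of $2n$ queries per step. By Eq. 2, the vector $(\|r_a\|)_a$ after $t$ steps is at most $3R\,A^t\mathbf 1$. If $\rho=0$, it vanishes after a bounded number of steps. If $\rho<1$, then $O(\log K)$ steps suffice.

The rest of this section concerns the max form.

### 4.2 Freezing labels level by level

The next algorithm works on every tree. It lowers a threshold $\tau$ and *freezes* labels, which means giving their values of $u$ once and for all.

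A piece is *open* if its labels in $U$ are unfrozen and its boundary labels are frozen. Its *surplus* is the right side of Eq. 3 minus $\tau c(U)$. The largest surplus of an open piece through an unfrozen $x\in X_i$ is

$$\operatorname{sur}_i(x)=\theta_i(x)-c_i\tau+\sum_jG_{ji}(x),$$

where $G_{ji}=c_{ij}(M_{ji}[f_{ji}]-\tau)$ and

$$f_{ji}(y)=\begin{cases}u_{ji}(y)&y\text{ frozen},\\ \big(\theta_j(y)-c_j\tau+\sum_{l\ne i}G_{lj}(y)\big)/c_{ij}&\text{otherwise}.\end{cases}$$

For a given $i$, this dynamic program takes $n$ queries.

---

**Algorithm 1** The freezing algorithm

For $\tau=3R,\ 3R-\delta,\ 3R-2\delta,\dots$, until all labels are frozen, visit each vertex $i$ in turn:

1. Compute $G_{ji}$ for all neighbors $j$.
2. Freeze each unfrozen $x\in X_i$ with $\operatorname{sur}_i(x)\ge0$, setting $u_{ij}(x)=-G_{ji}(x)/c_{ij}$ for all $j$.

---

**Lemma 6 The freezing lemma:** *For $\varepsilon\le R$ and $\delta=\varepsilon/((n+2)\Lambda)$, Algorithm 1 returns an $\varepsilon$-solution using $O(R/\varepsilon)$ queries.*

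**Proof:** Initially all surpluses are non-positive. The same holds at the end of each round, for two reasons. A piece that stayed open throughout the round has negative surplus, or one of its labels would have been frozen. A piece that became open when $x$ was frozen has $x$ on its boundary, and its surplus is at most $c_{ij}u_{ij}(x)+G_{ji}(x)=0$. Consequently no surplus ever exceeds $\delta c(V)$.

Every unfrozen label lies in an open piece, whose surplus grows without bound if nothing is frozen. So the algorithm terminates.

Let $\tau(x)$ be the threshold at which $x$ is frozen. The final values satisfy

$$0\le\tilde\theta_i(x)-c_i\tau(x)\le\delta c(V),\qquad \tilde W_{ij}(x,y)\le\min(\tau(x),\tau(y)).\tag{8}$$

The first quantity equals $\operatorname{sur}_i(x)$ at the moment of freezing. The second inequality follows from the definition of $G$ when the later of $x,y$ is frozen.

Take an open piece of non-negative surplus through $x$ at the moment $x$ is frozen. By Eq. 3, its final potentials sum to at least $c(U)\tau(x)$. Its labels in $U$ are frozen at thresholds at most $\tau(x)$. So Eq. 8 forces each of its edges to have $\tilde W\ge\tau(x)-(n+1)\Lambda\delta$.

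Every max-marginal $u_{ij}(x)+m_{ji}(x)$ therefore lies in $[\tau(x)-(n+1)\Lambda\delta,\ \tau(x)]$. Since

$$\kappa_ih_i=\tilde\theta_i+\sum_jc_{ij}(u_{ij}+m_{ji}),$$

the value $h_i(x)$ lies in $[\tau(x)-(n+1)\Lambda\delta,\ \tau(x)+\Lambda\delta]$. Thus $|r_{ij}(x)|\le\varepsilon$.

Finally, Lemma 2(d) gives $\tau(x)\ge h_i(x)-\Lambda\delta\ge-O(R)$. There were therefore $O(R/\delta)$ rounds. □

### 4.3 The critical case

When $\rho=1$, a small difference between two solutions need not decay as it travels through the tree. We show that tracing such a difference back along maximizers makes $h$ rise at a steady average rate. Since $h$ is bounded, this limits the size of the difference.

**Lemma 7 The stability lemma:** *Let $\rho=1$ and $0<\varepsilon\le R$. Any two $\varepsilon$-solutions $u^+,u^-$ of an instance of range $R$ differ by $O(\sqrt{R\varepsilon})$ on the core arcs.*

**Proof:** Here $Av=v$ on $\mathcal C$. Put

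$$\delta=\max_{a\in\mathcal C,\,x}|u^+_a(x)-u^-_a(x)|/v_a.$$

A *state* is a triple $(a,x,\sigma)$ with $a=ij\in\mathcal C$, $x\in X_i$ and $\sigma\in\{+,-\}$. Its *level* is $h_i^\sigma(x)$, and its *slack* is

$$S=\delta-\big(u_a^\sigma(x)-u_a^{-\sigma}(x)\big)/v_a\ge0.$$

Start a random walk at a state of slack zero. From $(a,x,\sigma)$, choose $b=li\in\mathcal C$ with probability $A_{ab}v_b/v_a$. Put $\sigma'=-\sigma$ if $b=\bar a$, and $\sigma'=\sigma$ otherwise. Move to $(b,y,\sigma')$, where $y$ is a maximizer for $x$ in direction $l$ under $u^{\sigma'}$.

*The slack grows slowly.* For each possible $b$, let $S_b$ be the next slack and put $\Delta_b=m_b^{\sigma'}(x)-m_b^{-\sigma'}(x)$. The choice of $y$ gives $\Delta_b\le v_b(\delta-S_b)$. On arcs leaving free leaves, the two solutions differ by at most $2\varepsilon$. Hence Eq. 2 gives

$$v_a(\delta-S)\le\sum_{b\in\mathcal C}A_{ab}\Delta_b+4\varepsilon.\tag{9}$$

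The expected next slack is thus at most $S+4\varepsilon/v_a$. After $t$ steps, the expected slack is $O(t\varepsilon)$.

*The level has a drift.* Since $\Delta_b\le v_b\delta$ for every $b$, Eq. 9 also gives $\Delta_{\bar a}\ge v_{\bar a}\delta-O(S+\varepsilon)$. By Eq. 1,

$$h_i^{-\sigma}(x)-h_i^\sigma(x)\ge\delta(v_{\bar a}-v_a)-O(S+\varepsilon).$$

Moving to a maximizer loses at most $2\varepsilon$, by Lemma 2(a). The expected gain in level in one step is therefore at least

$$\delta J(a)-O(S+\varepsilon),\qquad J(a)=\frac{d_av_{\bar a}}{v_a}(v_{\bar a}-v_a).$$

*The drift is positive on average.* The arcs visited form an irreducible Markov chain. The symmetry $c_aA_{ab}=c_bA_{\bar b\bar a}$ shows that its stationary law is proportional to $c_av_av_{\bar a}$. Since $\sum_ac_av_av_{\bar a}(v_{\bar a}-v_a)=0$, we have

$$\sum_ac_av_av_{\bar a}J(a)=\sum_ac_av_{\bar a}(v_a-d_av_{\bar a})(v_a-v_{\bar a}).$$

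At a core vertex $i$, put $z_j=w_{ij}v_{ji}$ for its core neighbors $j$, and $Z=\sum_jz_j$. The equation $Av=v$ reads $v_{ij}=Z-z_j+d_{ij}v_{ji}$. The arcs leaving $i$ therefore contribute

$$\kappa_i\sum_jz_j(Z-z_j)(Z-2z_j)=6\kappa_i\sum_{j<j'<j''}z_jz_{j'}z_{j''}.$$

This is non-negative, and it is positive if $i$ has at least three core neighbors.

Such a vertex exists. Within $\mathcal C$, column $li$ of $A$ sums to $1+(\deg_{\rm core}(i)-2)w_{il}$. If the core were a path, all column sums would be at most 1 and some would be smaller. Irreducibility would then give $\rho<1$. So the stationary mean $\bar J$ of $J$ is positive.

*Conclusion.* For a finite irreducible chain, the expected sum of $J$ over $t$ steps is $t\bar J+O(1)$ from any start. All levels are $O(R)$ by Lemma 2(d). Hence

$$\delta\,(t\bar J-O(1))\le O(R+t^2\varepsilon).$$

Taking $t$ to be a large constant multiple of $\lceil\sqrt{R/\varepsilon}\,\rceil$ gives $\delta=O(\sqrt{R\varepsilon})$. □

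**Lemma 8 The restart lemma:** *If $\rho=1$ and $\varepsilon\le R$, then $O(\sqrt{R/\varepsilon})$ queries suffice.*

**Proof:** Modulo constants, $F$ maps the compact convex set $\{\|u_a\|\le3R\text{ for all }a\}$ continuously into itself. Brouwer's theorem and Lemma 1 give an exact solution $u^*$.

Fix $u_{ij}=g_i$ on arcs leaving free leaves. Arcs entering free leaves do not affect $F$, so their residuals can always be made zero at the end. On the remaining arcs, $F$ is non-expansive in the norm $|u|_v=\max_{a\in\mathcal C,x}|u_a(x)|/v_a$.

Suppose that $|u^0-F(u^0)|_v\le\omega$, where $\omega=O(R)$. Lemma 7, with $R$ enlarged by a constant factor, gives a known $H=O(\sqrt{R\omega})$ with $H\ge\omega$ and $|u^0-u^*|_v\le H$. Iterate

$$u^{t+1}=\alpha u^0+(1-\alpha)F(u^t),\qquad \alpha=\omega/(8H).$$

All iterates stay within $H$ of $u^*$, and $|u^{t+1}-u^t|_v\le(1-\alpha)^t\omega$. For $t=\lceil2/\alpha\rceil$,

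$$|F(u^t)-u^t|_v\le|u^{t+1}-u^t|_v+\alpha|F(u^t)-u^0|_v\le\omega/4+2\alpha H=\omega/2.$$

The residual bound is thus halved with $O(\sqrt{R/\omega})$ queries. Start from zero on the core arcs and repeat until $\omega\le\varepsilon$. The costs form a geometric series. □

This completes the proof of Theorem 1.

## 5 Two examples

In both examples $c_{ij}=1$ and $c_i=0$. These are the counting numbers used for Heskes' algorithm in the experiments of [1].

### 5.1 Three joined paths

Join three paths of $\ell\ge2$ edges at a center. On core arcs, put $v_{ij}=\ell-\operatorname{dist}(i,\text{center})$. Then $(Av)_{ij}=v_{ij}$ unless $i$ is the center. At the center, $(Av)_{ij}=\frac43(\ell-1)$, while $v_{ij}=\ell$.

By irreducibility, $\rho-1$ has the sign of $\ell-4$. This gives the table in the introduction. In particular, one fixed tree with 15 edges already needs $\Omega(R/\varepsilon)$ messages.

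### 5.2 Chains

Consider the chain $0,1,\dots,n$ with $n\ge3$. Let

$$\psi(\phi)=\arctan\frac{\sin\phi}{2-\cos\phi},$$

so that $0<\psi(\phi)<\phi$ on $(0,\pi)$. By continuity there is a $\phi\in(\pi/n,\pi/(n-1))$ with $(n-1)\phi+\psi(\phi)=\pi$. Put

$$\mu_n=(5-4\cos\phi)^{-1/2}=1-\frac{\pi^2+o(1)}{n^2}.$$

**Theorem 2** *Let $p\ge3$. On this chain, in either form, $p$ passes of star updates produce a $17nR\mu_n^p$-consistent update.*

*In the max form, consider any deterministic $p$-pass algorithm whose number of queries is bounded independently of the label sets. On some instance of range $R$, its output is not $\varepsilon$-consistent for*

$$\varepsilon=\frac{R\,\mu_n^p}{6000\,n^5(p+3)^2}.$$

**Proof:** Put $v_{i,i+1}=\sin(i\phi)$ and $v_{i+1,i}=\sin((n-1-i)\phi)$ for $1\le i\le n-2$. We have

$$2\sin(i\phi)-\sin((i-1)\phi)=\mu_n^{-1}\sin(i\phi+\psi)=\mu_n^{-1}\sin((n-1-i)\phi).$$

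This identity and its mirror image give Eq. 5 with $\mu=\mu_n$. Moreover $v\ge\sin\phi\ge2/n$ and $\mu_n\ge1/\sqrt5$.

For the lower bound, $\Lambda=n$ and $(I-N)^{-1}\mathbf 1\le2$, so $\gamma\le n$. Eq. 6 gives

$$K_p\le2646\,n^5(p+2)(p+3)\mu_n^{-p-1}\le6000\,n^5(p+3)^2\mu_n^{-p},$$

and Lemma 5 applies.

For the upper bound, start with zero messages. Each pass visits the arcs of its direction in order. At arc $a$ it sets $u_a$ by Eq. 2 from the stored messages, then queries $M_a[u_a]$. This is the half of a star update that the next vertex reads.

Let $u^t$ be the values set on core arcs in pass $t$. The map from $u^t$ to $u^{t+1}$ depends only on the parity of $t$. Since $(I-N)^{-1}Dv=\mu_nv$, it contracts $\max_a\|u_a\|/v_a$ by the factor $\mu_n$. In this seminorm $u^3-u^1$ is at most $3nR$, so $u^p-u^{p-2}$ is at most $3nR\mu_n^{p-3}$.

After pass $p$, the arcs of that pass have zero residual. Each opposite arc was computed with just one outdated message, from pass $p-2$, whose coefficient is at most $1/2$. Its residual is at most $\frac32nR\mu_n^{p-3}\le17nR\mu_n^p$. □

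The optimal rate per pass in the max form is therefore exactly $\mu_n$. If $n\to\infty$ and $\ln K/\ln n\to\infty$, the optimal number of passes is $(1+o(1))\,n^2\ln K/\pi^2$.

## 6 Discussion

Two passes minimize the MAP bound on a tree. The consistency condition of TCBO asks for more, because it also constrains labels far below the maximum. We have shown that, in the message model, this extra requirement has bounded cost only on stars. On chains, momentum, over-relaxation and other ways of combining messages cannot improve the worst-case max-product rate of star updates. When $\rho\ge1$, no linear rate holds uniformly in the number of labels.

The results have three limits. First, the hard instances use a number of labels polynomial in the query budget. Some growth is necessary, since one query per label can read an entire table, and we do not bound the running time of algorithms that read entries directly. Second, accuracy is measured on all log-beliefs, so the lower bounds do not apply to the value of the bound or to total variation error. Third, the sum-form lower bounds need strong potentials, and we have not proved matching sum-form upper bounds for $\rho\ge1$.

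## References

[1] T. Meltzer, A. Globerson and Y. Weiss. Convergent message passing algorithms - a unifying view. *UAI*, 2009. arXiv:1205.2625.

[2] T. Heskes. Convexity arguments for efficient minimization of the Bethe and Kikuchi free energies. *JAIR*, 2006.

[3] T. Werner. A linear programming approach to max-sum problem: a review. *IEEE TPAMI*, 2007.

[4] V. Kolmogorov. Convergent tree-reweighted message passing for energy minimization. *IEEE TPAMI*, 2006.

[5] A. Globerson and T. Jaakkola. Fixing max-product: convergent message passing algorithms for MAP LP-relaxations. *NIPS*, 2007.

[6] D. Sontag and T. Jaakkola. Tree block coordinate descent for MAP in graphical models. *AISTATS*, 2009.

[7] S. Tourani, A. Shekhovtsov, C. Rother and B. Savchynskyy. Taxonomy of dual block-coordinate ascent methods for discrete energy minimization. *AISTATS*, 2020. arXiv:2004.07715.

[8] V. Voráček and T. Werner. Convergence of some convex message passing algorithms to a fixed point. *ICML*, 2024. arXiv:2403.07004.

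[9] V. Goyal and J. Grand-Clément. A first-order approach to accelerated value iteration. arXiv:1905.09963.

[10] A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[11] G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990.

[12] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Computing*, 1993.

[13] J. Mooij and H. Kappen. Sufficient conditions for convergence of the sum-product algorithm. *IEEE Trans. Information Theory*, 2007.

[14] H. Schneider and M. Schneider. Max-balancing weighted directed graphs and matrix scaling. *Mathematics of Operations Research*, 1991.

[15] D. Bertsekas and R. Gallager. *Data Networks*, 2nd edition. Prentice Hall, 1992.

[16] B. Halpern. Fixed points of nonexpanding maps. *Bulletin of the AMS*, 1967.

[17] J. Park and E. Ryu. Exact optimal accelerated complexity for fixed-point iterations. *ICML*, 2022.
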